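\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers,sort&compress,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Implementation errors and a cubic law for selfish optimization in iterated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who follows the payoff gradient in an iterated game can be trapped at a poor strategy, even when the opponent never adapts. Mirani and McAvoy observed that implementation errors release such a learner, and they asked whether this always happens and how efficiently. We determine the worst-case order of the learning time for memory-one strategies in undiscounted symmetric $2\times2$ games, with exact gradients, error rate $\eps$, and learning rate $\eta\leqslant1$. Against every opponent other than ``repeat,'' the learner comes within any fixed tolerance of the best payoff available at its error rate in $O(1/(\eta\eps^{3}))$ steps. This order cannot be improved. In every prisoner's dilemma, an opponent chosen according to $\eps$ makes the learner forgo almost the entire benefit of mutual cooperation for that long, from all initial strategies outside a set of arbitrarily small measure. If the opponent also errs, at a small rate $\tau$, the worst-case order becomes $1/(\eta\eps(\eps^{2}+\tau))$. For an opponent held fixed as $\eps\to0$, the worst exponent is two, and it is one if that opponent is fully mixed. When the opponent has $m$ actions and the learner has two, the exponent three becomes $2m-1$.
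\end{abstract}

\section{Introduction}
Iterated games are a standard model of reciprocity, and the iterated prisoner's dilemma (IPD) is the most studied among them \citep{axelrod}. Much of its theory concerns which outcomes a strategy makes possible. The zero-determinant (ZD) strategies of Press and Dyson \citep{pressdyson}, for example, fix a linear relation between the two payoffs and can thereby make cooperation the co-player's best reply. Whether a co-player who adapts in small steps ever finds that reply is a separate matter.

Chen and Zinger \citep{chenzinger} proved that the reply is always found against ZD strategies of positive slope, under a restriction on the payoffs. Mirani and McAvoy \citep{mm} showed that this guarantee is fragile. When either hypothesis is dropped, gradient ascent can end at a suboptimal strategy. They also found a remedy: in all of their simulations, a learner who occasionally played the wrong action eventually reached the optimum, though sometimes after a long delay. They left open whether errors give robustness against general memory-one strategies, and they raised the question of efficiency.

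In this paper, we determine how much this remedy can achieve. Errors give robustness against every memory-one strategy other than ``repeat,'' at every learning rate. At a fixed learning rate and tolerance, however, the worst-case learning time grows as the inverse \emph{cube} of the error rate. The lower bound holds in every prisoner's dilemma, for learning rates at most one, and from nearly every initial strategy. We prove a matching upper bound by showing that long plateaus occur only near the payoffs of deterministic strategies. We then consider opponents who make errors, error rates that fade during learning, and opponents with more than two actions.

\section{Model and summary of previous results}
Two players, $X$ and $Y$, repeatedly choose between $C$ and $D$. We list $X$'s action first, so the outcomes $CC,CD,DC,DD$ give $Y$ the payoffs $r=(R,T,S,P)$. The game is a prisoner's dilemma if $T>R>P>S$. Let $L=\max r-\min r$.

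Memory-one strategies $\p,\q\in[0,1]^4$ give the probabilities that $X$ and $Y$ cooperate after each outcome. We index both by the outcome as just written, which interchanges $q_{CD}$ and $q_{DC}$ relative to \citep{mm}. The strategy $\p$ is fixed throughout. We exclude $\p=(1,1,0,0)$ (``repeat''), for which payoffs depend on $X$'s first move.

\subsection{Implementation errors and learning time}
As in \citep{mm}, $Y$ plays the opposite of its intended action with probability $\eps\in(0,1/4]$. After outcome $s$ it therefore cooperates with probability
\[
z_s=\eps+(1-2\eps)q_s .
\]
The resulting Markov chain on outcomes has a transition matrix $M$ with a unique stationary distribution $\nu=\nu(\q)$, and $Y$'s long-run payoff is $f_\eps(\q)=\langle\nu,r\rangle$. The learner uses projected gradient ascent (PGA) with learning rate $\eta$,
\begin{equation}\label{eq:pga}
\q^{n+1}=\operatorname{proj}\left(\q^{n}+\eta\nabla f_\eps(\q^{n})\right),
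\end{equation}
where $\operatorname{proj}$ truncates each coordinate to $[0,1]$. Let $f_\eps^*=\max_{\q}f_\eps(\q)$. We define the \emph{learning time} at tolerance $\delta>0$ by
\[
N_\delta=\#\left\{n\geqslant0:\ f_\eps(\q^n)<f_\eps^*-\delta\right\}.
\]
We will see that the payoff never decreases, so $N_\delta$ is also the first step at which the tolerance is met.

\subsection{Previous guarantees for gradient learners}
The theorem of Chen and Zinger \citep{chenzinger} concerns error-free play against ZD strategies of positive slope in IPDs with $2P<S+T<2R$. It has been extended to discounted games \citep{miyagawa}. Outside this setting, Mirani and McAvoy \citep{mm} give an opponent against which about $61\%$ of sampled initial strategies lead to a suboptimal endpoint. Their evidence on errors is numerical.

Since $X$ is fixed, $Y$ faces a Markov decision process, and \eqref{eq:pga} is a policy gradient method. It is known that rarely visited states can produce small gradients and local optima \citep{agarwal,bhandari}, and our lower bound is a relative of the chain examples used to show this. Kumar et al.\ \citep{kumar} proved convergence for ergodic average-reward processes, with a learning rate tied to a smoothness constant. Thus, the bare fact that errors help is to be expected from existing theory. Their time bound is proportional to the smoothness constant and to the \emph{square} of a mismatch coefficient, which compares stationary distributions of different strategies. In our setting that coefficient can be of order $\eps^{-3}$, so their bound is of order $\eps^{-6}$ even before smoothness is taken into account.

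Liu et al.\ \citep{liu} allow any constant learning rate in discounted processes with a fully supported initial distribution, and we borrow their use of state-by-state improvement in place of smoothness. Lee and Ryu \citep{leeryu} treat average rewards with action probabilities bounded below, but their update is not weighted by $\nu$ and so differs from \eqref{eq:pga}. We know of no previous work that identifies the exponent of $\eps$ in the learning time.

\section{Methods and results}
The derivative of $f_\eps$ in $q_s$ is the frequency $\nu_s$ of outcome $s$ multiplied by the long-run advantage of cooperating after $s$. The learning time is therefore governed by how rare an outcome can be under one strategy while being important under another.

\subsection{When $X$ uses a general memory-one strategy}
\begin{theorem}\label{thm:upper}
Consider any symmetric $2\times2$ game and any $\p\neq(1,1,0,0)$. For all $\eps\in(0,1/4]$, $\eta>0$, and $\q^0\in[0,1]^4$, the sequence $f_\eps(\q^n)$ is non-decreasing and converges to $f_\eps^*$. For $\delta\in(0,1]$,
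\[
N_\delta\leqslant\frac{C_L\,\Lambda}{\delta\min\{\eta,1\}},
\]
where $C_L$ depends only on $L$, and $\Lambda$ may be taken to be any of the following:
\begin{enumerate}
\item[(a)] $\eps^{-3}$;
\item[(b)] $C_{\p}\,\eps^{-2}$, where $C_{\p}$ depends only on $\p$;
\item[(c)] $1/(\tau\eps)$, if $\p\in[\tau,1-\tau]^4$ with $\tau>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Here $\Lambda$ bounds the mismatch coefficient, and the difficulty is to obtain its first power. When the payoff is more than $\delta$ below the optimum, the gain in one step may be as small as order $\eta\delta^2/\Lambda^2$, and adding up such gains yields only $\Lambda^2$. We show that a small gain forces the current payoff to lie close to one of the sixteen payoffs of deterministic intended strategies. Since the payoff never decreases, each of these sixteen plateaus is crossed only once.

\subsection{When $X$ is slow to forgive}
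Consider the strategy $(1,0,c,0)$. It agrees with tit-for-tat except that, while defecting, it answers $Y$'s cooperation only with probability $c$. If $X$ implements it with error rate $\tau$, the result is
\[
\p^{c,\tau}=\left(1-\tau,\ \tau,\ \tau+(1-2\tau)c,\ \tau\right).
\]

\begin{theorem}\label{thm:lower}
Fix a prisoner's dilemma, $\delta\in(0,R-P)$, and $\theta\in(0,1/2)$. There are constants $b,c_0,\eps_0,K>0$ such that, for all $\eps\in(0,\eps_0]$, $\eta\in(0,1]$, and $\q^0\in[0,1-2\theta]^4$:
\begin{enumerate}
\item[(a)] if $\tau\in[0,\eps_0]$ and $c=K(\eps+\tau)$, then against $\p^{c,\tau}$,
\[
N_\delta\geqslant\frac{b}{\eta\,\eps\,(\eps^{2}+\tau)};
\]
\item[(b)] against the fixed strategy $\p^{c_0,0}$, we have $N_\delta\geqslant b/(\eta\eps^{2})$;
\item[(c)] against the fixed, fully mixed strategy $\p^{c_0,\eps_0}$, we have $N_\delta\geqslant b/(\eta\eps)$.
\end{enumerate}
\end{theorem}

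The proof is in Appendix B. If $\q^0$ is drawn from the arcsine distribution used in \citep{mm}, or from any other distribution with a density, the conclusion holds with probability tending to one as $\theta\to0$.

To see the source of the cube, take $\tau=0$. The learner quickly learns to defect after $CD$, $DC$, and $DD$. Its only useful change is then to raise $q_{CC}$. To reach $CC$, it must cooperate by mistake, be forgiven, and cooperate by mistake again, so $\nu_{CC}$ is of order $\eps\cdot c\cdot\eps$. Yet cooperation, once learned, lasts for about $1/\eps$ rounds at a time. It is therefore worth almost $R$ per round as soon as $c$ is a large multiple of $\eps$.

Theorem~\ref{thm:lower} shows that each of the three orders in $\eps$ in Theorem~\ref{thm:upper} is attained. Since $\min\{\eps^{-3},1/(\tau\eps)\}\leqslant2/(\eps(\eps^2+\tau))$, we also obtain the joint dependence on the two error rates.

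\begin{corollary}\label{cor:law}
Fix a prisoner's dilemma and $\delta\in(0,R-P)$. Uniformly over $\eta\in(0,1]$ and sufficiently small $\eps>0$ and $\tau\geqslant0$, the largest learning time over all initial strategies and all $\p\in[\tau,1-\tau]^4\setminus\{(1,1,0,0)\}$ is
\[
\Theta\left(\frac{1}{\eta\,\eps\,(\eps^2+\tau)}\right).
\]
\end{corollary}

Thus, errors by the opponent begin to help at rate $\eps^2$. When the two players err equally often, the worst-case exponent is two.

\subsection{Variations on the model}
\subsubsection{Errors that fade}
A fixed error rate has a permanent cost, so one might let the rate $\eps_n\in[0,1/4]$ depend on the step $n$ in \eqref{eq:pga}. The natural target is then $\pi^*=\lim_{\eps\to0}f_\eps^*$, the supremum of $Y$'s payoff over fully mixed strategies.

\begin{corollary}\label{cor:fade}
Fix $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $\eps_n=\frac14\,2^{-\beta\lfloor\log_2(n+1)\rfloor}$ with $0<\beta<1/2$. In every symmetric $2\times2$ game, for every $\p\neq(1,1,0,0)$ and every $\q^0$, we have $\frac1N\sum_{n<N}f_{\eps_n}(\q^n)\to\pi^*$.
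\item[(b)] Fix a prisoner's dilemma, $\delta\in(0,R-P)$, and $\theta\in(0,1/2)$. For any schedule with $\sum_n\eps_n^2<\infty$, there is an opponent $(1,0,c,0)$ against which $f_{\eps_n}(\q^n)<\pi^*-\delta$ for all $n$ and all $\q^0\in[0,1-2\theta]^4$. If $\eps_n\equiv0$, the same holds against some fully mixed opponent.
\end{enumerate}
\end{corollary}

For the schedules in (a), which have order $n^{-\beta}$, the threshold for robustness is therefore $\beta=1/2$. The last sentence of (b) shows that the error-free failure frequency of $61\%$ in \citep{mm} can be raised arbitrarily close to $100\%$, in every prisoner's dilemma.

\subsubsection{Opponents with more actions}\label{sec:more}
Suppose that $X$ has actions $1,\dots,m$, while $Y$ still has two. After outcome $s=(x,y)$, player $X$ chooses $x'$ with probability $p_s(x')$. Let $\mu(x,x')=\max_y p_{(x,y)}(x')$. We call $\p$ \emph{connected} if the directed graph of pairs with $\mu(x,x')>0$ has exactly one closed communicating class. For $m=2$, this excludes only ``repeat.''

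In the \emph{ladder game} built from a prisoner's dilemma, action $m$ gives $Y$ the same payoffs as $X$'s cooperation, and every other action gives the same payoffs as $X$'s defection. The \emph{ladder strategy} $\p^{c,\tau}$ is defined as follows. With probability $m\tau$, $X$ errs and chooses an action uniformly. Otherwise,
\begin{itemize}
\item after $(i,D)$, it plays $1$;
\item after $(i,C)$ with $i<m$, it plays $i+1$ with probability $c$ and $i$ with probability $1-c$;
\item after $(m,C)$, it plays $m$.
\end{itemize}
For $m=2$, these are the game and strategy of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:m}
Let $m\geqslant2$, and allow all constants to depend on $m$.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:upper} holds for arbitrary payoffs $r\in\mathbb{R}^{2m}$ and connected $\p$, with $\Lambda=\eps^{-(2m-1)}$ in (a), $\Lambda=C_{\p}\eps^{-m}$ in (b), and $\Lambda=1/(\tau\eps)$ in (c) whenever all $p_s(x)\geqslant\tau>0$.
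\item[(ii)] Theorem~\ref{thm:lower} holds for the ladder game and ladder strategies, for all $\q^0\in[0,1-2\theta]^{2m}$, with respective lower bounds
\[
\frac{b}{\eta\,\eps\,(\eps^{2m-2}+\tau)},\qquad\frac{b}{\eta\,\eps^{m}},\qquad\frac{b}{\eta\,\eps}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}
Payoff control succeeds only if the co-player finds the reply that it is offered. Our results show that a trembling hand suffices for this in the long run, and they give the worst-case cost. The strategy $(1,0,c,0)$ with $c$ a large multiple of $\eps$ offers $Y$ nearly the full reward for mutual cooperation. Nevertheless, a typical gradient learner first moves toward defection and then takes order $1/(\eta\eps^3)$ steps to accept the offer. A player who wants to elicit cooperation can avoid this delay by never behaving quite deterministically: an error rate $\tau$ caps the time at order $1/(\eta\tau\eps)$.

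Our lower bounds concern the plain gradient with $\eta\leqslant1$. They do not cover learning rates that grow as $\eps\to0$, or updates that divide out the frequencies $\nu_s$, such as those in \citep{leeryu}. We have not determined the sharp dependence on the tolerance $\delta$, nor the behavior of the borderline schedule $\beta=1/2$.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\setcounter{equation}{0}

\section{Plateaus and the upper bound}
Both appendices use the setting of Section~\ref{sec:more}. Theorems~\ref{thm:upper} and \ref{thm:lower} are the case $m=2$ of Theorem~\ref{thm:m}. We write $f$ for $f_\eps$. The transition matrix has entries
\[
M_{s,(x,C)}=p_s(x)z_s,\qquad M_{s,(x,D)}=p_s(x)(1-z_s).
\]
If $V_x=\nu_{xC}+\nu_{xD}$ is the frequency of $X$'s action $x$, then stationarity gives
\begin{equation}\label{eq:balance}
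V_x=\sum_s\nu_sp_s(x),\qquad \nu_{xC}=\sum_s\nu_sp_s(x)z_s,\qquad \nu_{xD}=\sum_s\nu_sp_s(x)(1-z_s).
\end{equation}

Whenever $M$ has a single closed class, the Poisson equation $h=r-f(\q)\mathbf{1}+Mh$ has a solution, unique up to a constant \citep{puterman}. Put
\[
\alpha_x=h_{xC}-h_{xD},\qquad a_s=(1-2\eps)\sum_xp_s(x)\alpha_x .
\]
Let $\q'$ be another strategy, with matrix $M'$ and stationary distribution $\nu'$. Multiplying the Poisson equation by $\nu'=\nu'M'$ gives $f(\q')-f(\q)=\nu'(M'-M)h$. This is the standard performance difference identity (see \citep{kakade} for the discounted version), and it yields
\begin{equation}\label{eq:pd}
f(\q')-f(\q)=\sum_s\nu'_s\,(q'_s-q_s)\,a_s,\qquad\frac{\partial f}{\partial q_s}(\q)=\nu_sa_s .
\end{equation}
In this identity, $a_s$ is always evaluated at $\q$.

For the rest of this appendix, $\p$ is connected and $\eps>0$. Let $G$ be the closed class of the graph of $\mu$. Both of $Y$'s actions always have positive probability. Hence, if both outcomes $(x,\cdot)$ are accessible and $\mu(x,x')>0$, then so are both outcomes $(x',\cdot)$. It follows that $\Omega=G\times\{C,D\}$ is the only closed class of $M$, for every $\q$. Coordinates outside $\Omega$ do not affect $f$, so we discard them and put $k=|\Omega|\leqslant2m$.

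We use the Markov chain tree theorem \citep{tree}. It states that, for an irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree. Its use to count mistakes is familiar from evolutionary game theory \citep{young}.

\begin{lemma}\label{lem:mismatch}
Each value of $\Lambda$ in Theorem~\ref{thm:m}(i) satisfies $\Lambda\geqslant1/\eps$ and $\nu_s(\q)\leqslant\Lambda\,\nu_s(\q')$ for all $s\in\Omega$ and all $\q,\q'$, for a suitable $C_{\p}\geqslant1$.
\end{lemma}
\begin{proof}
By \eqref{eq:balance}, $\nu_{xy}\geqslant\eps V_x$, and $V$ is stationary for the chain on $G$ with transition probabilities
\[
Q(x,x')=\sum_y\frac{\nu_{xy}}{V_x}\,p_{(x,y)}(x').
\]
These satisfy $\eps\mu\leqslant Q\leqslant\mu$. Let $\omega_x>0$ be the tree sums formed from $\mu$ on $G$, normalized to add to one. They depend only on $\p$. A spanning tree has at most $m-1$ edges, so $\eps^{m-1}\omega_x\leqslant V_x\leqslant\eps^{-(m-1)}\omega_x$. Therefore,
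\[
\eps^{m}\omega_x\leqslant\nu_{xy}\leqslant\min\left\{1,\ \eps^{-(m-1)}\omega_x\right\}.
\]
This gives (a), and it gives (b) with $C_{\p}=1/\min_x\omega_x$. In case (c), \eqref{eq:balance} gives $\nu_{xy}\geqslant\tau\eps$. The inequality $\Lambda\geqslant1/\eps$ is clear in each case.
\end{proof}

Now let $\q'$ be the result of one PGA step from $\q$, and put $\Delta_s=q'_s-q_s$. Let $d_s$ be $1-q_s$, $q_s$, or $0$ according as $a_s$ is positive, negative, or zero. Then $\Delta_sa_s\geqslant0$ and $|\Delta_s|=\min\{\eta\nu_s|a_s|,d_s\}$. By \eqref{eq:pd}, the gain of the step is
\begin{equation}\label{eq:gain}
\Gamma:=f(\q')-f(\q)=\sum_s\nu'_s|a_s||\Delta_s|\geqslant0 .
\end{equation}
The coordinates with $|\Delta_s|=d_s$ satisfy $\sum\nu'_s|a_s|d_s\leqslant\Gamma$. The remaining ones satisfy $\sum\nu_s\nu'_sa_s^2\leqslant\Gamma/\eta$. Since $d_s\leqslant1$, the Cauchy--Schwarz inequality gives, for every non-negative vector $g$,
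\begin{equation}\label{eq:split}
\sum_sg_s|a_s|d_s\leqslant\Gamma\max_s\frac{g_s}{\nu'_s}+\sqrt{\frac{k\Gamma}{\eta}}\ \max_s\frac{g_s}{\sqrt{\nu_s\nu'_s}} .
\end{equation}

One step can change $\nu$ by a large factor, because $f$ is not smooth uniformly in $\eps$. The next lemma bounds that factor in terms of the gain. Set $\sigma=3^{-k}$ and $\xi=\max\{1,\sqrt{\eta\Gamma}/\eps\}$.

\begin{lemma}\label{lem:ratio}
For every $s\in\Omega$, we have $\sqrt{\nu'_s/\nu_s}\leqslant(k+1)\,\xi^{1-\sigma}$.
\end{lemma}
\begin{proof}
Define $u_s>0$ by $\nu'_s/\nu_s=\xi^2u_s^2$, and label the states so that $u_1\leqslant\dots\leqslant u_k$. Both distributions have total mass one, so $u_1\leqslant1/\xi$.

By \eqref{eq:gain} and $|\Delta_s|\leqslant\eta\nu_s|a_s|$, we have $\Gamma\geqslant\xi^2u_s^2\Delta_s^2/\eta$. Hence $|\Delta_s|/\eps\leqslant1/u_s$. All of $Y$'s action probabilities are at least $\eps$, before and after the step, so
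\[
(1+1/u_s)^{-1}M_{st}\leqslant M'_{st}\leqslant(1+1/u_s)M_{st}.
\]

Fix $i<k$, and consider the cut between $\{1,\dots,i\}$ and $\{i+1,\dots,k\}$. The stationary flows of $M$ across this cut in the two directions have a common value $\Phi>0$. For $M'$, the flow out of the first set is at most $\xi^2(u_i^2+u_i)\Phi$, and the flow into it is at least $\xi^2u_{i+1}^3\Phi/(1+u_{i+1})$. Here we used that $u^2+u$ and $u^3/(1+u)$ are increasing. These two flows are also equal, so
\begin{equation}\label{eq:cut}
\frac{u_{i+1}^3}{1+u_{i+1}}\leqslant u_i(1+u_i).
\end{equation}
Since $u^3/(1+u)>(u-1)u$, it follows that $u_{i+1}\leqslant u_i+1$, and thus $u_i\leqslant k$ for all $i$. Substituting this bound into \eqref{eq:cut} gives
\[
\left(\frac{u_{i+1}}{k+1}\right)^3\leqslant\frac{u_i}{k+1}.
\]
Starting from $u_1/(k+1)\leqslant1/\xi$ and using $\xi\geqslant1$, we obtain $u_k\leqslant(k+1)\xi^{-\sigma}$.
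\end{proof}

The following lemma locates the plateaus. It is an elementary instance of Yomdin's principle that near-critical values occupy a small set \citep{yomdin}. Its proof uses the familiar representation of a stochastic strategy's outcome as a mixture of deterministic ones (compare \citep{mcavoynowak}).

\begin{lemma}\label{lem:plateau}
With $\Lambda$ as in Lemma~\ref{lem:mismatch},
\begin{align}
f_\eps^*-f(\q)&\leqslant\Lambda\left(\Gamma+\sqrt{k\Gamma/\eta}\right),\label{eq:gap}\\
\min_{\e\in\{0,1\}^{\Omega}}|f(\e)-f(\q)|&\leqslant2\Gamma+2(k+1)\,\xi^{1-\sigma}\sqrt{k\Gamma/\eta}.\label{eq:vertex}
\end{align}
\end{lemma}
\begin{proof}
Let $\q^*$ be optimal. By \eqref{eq:pd}, $f_\eps^*-f(\q)\leqslant\sum_s\nu_s(\q^*)|a_s|d_s$. Now \eqref{eq:split} and Lemma~\ref{lem:mismatch} give \eqref{eq:gap}.

For \eqref{eq:vertex}, write $\nu_s=w_s/W$, where $w_s$ is the tree sum for $M$ on $\Omega$ and $W=\sum_sw_s>0$. A tree directed toward $s$ uses no entry of row $s$ and exactly one entry of each other row. Thus $w_s$ is independent of $q_s$ and affine in each other coordinate. For $\e\in\{0,1\}^\Omega$, define
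\[
\lambda_{\e}=\frac{W(\e)}{W(\q')}\prod_t(q'_t)^{e_t}(1-q'_t)^{1-e_t}.
\]
Multilinear interpolation shows that $\sum_{\e}\lambda_{\e}=1$. Since $w_s(\e)$ does not depend on $e_s$, it also shows that
\[
\sum_{\e}\lambda_{\e}\,\nu_s(\e)\,|e_s-q_s|=\nu'_s\left[q'_s(1-q_s)+(1-q'_s)q_s\right].
\]
If $a_s>0$, then $q'_s\geqslant q_s$ and the bracket is at most $2(1-q_s)=2d_s$. If $a_s<0$, then $q'_s\leqslant q_s$ and it is at most $2q_s=2d_s$. Applying \eqref{eq:pd} to each pair $(\q,\e)$ and averaging, we get
\[
\sum_{\e}\lambda_{\e}|f(\e)-f(\q)|\leqslant2\sum_s\nu'_s|a_s|d_s .
\]
Finally, apply \eqref{eq:split} with $g=\nu'$ and use Lemma~\ref{lem:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Theorem~\ref{thm:m}(i)]
The payoff is non-decreasing by \eqref{eq:gain}. Let $\bar\eta=\min\{\eta,1\}$. In this proof, implied constants depend only on $m$ and $L$.

By \eqref{eq:gap}, every step counted by $N_\delta$ has gain at least
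\[
\gamma_0=\frac{\bar\eta\,\delta^2}{4k\Lambda^2}.
\]
Every gain is also at most $L$. For $\gamma=2^j\gamma_0\leqslant L$ with $j\geqslant0$, consider the steps whose gain lies in $[\gamma,2\gamma)$, and put $t=\sqrt{\eta\gamma}/\eps$. By monotonicity, the payoffs at the beginnings of these steps differ from one another by at least $\gamma$. By \eqref{eq:vertex}, they lie in at most $2^k$ intervals, each of length
\[
O\left(\gamma+\max\{1,t\}^{1-\sigma}\sqrt{\gamma/\eta}\right).
\]
The number of these steps is therefore
\[
O\left(1+\frac{1}{\sqrt{\eta\gamma}}+\frac{t^{-\sigma}}{\eps}\,\mathbf{1}_{\{t\geqslant1\}}\right).
\]

We sum over $j$. The first term contributes $O(1+\log(\Lambda/(\bar\eta\delta)))$. The second is a geometric series with sum $O(1/\sqrt{\eta\gamma_0})=O(\Lambda/(\bar\eta\delta))$. The third is a geometric series with sum $O(1/\eps)=O(\Lambda)$. Hence $N_\delta=O(\Lambda/(\bar\eta\delta))$. As this is finite for every $\delta\in(0,1]$, the payoff converges to $f_\eps^*$.
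\end{proof}

\setcounter{equation}{0}
\section{Ladder strategies and the lower bound}
Throughout this appendix, $X$ uses the ladder strategy $\p^{c,\tau}$ in the ladder game. We first show that the learner is trapped, allowing its error rate to vary or vanish.

\begin{proposition}\label{prop:trap}
For each $\theta\in(0,1/2)$, there are $c_0\in(0,1/2]$ and $b_0,B>0$, depending only on $\theta$, $m$, and the payoffs, with the following property. Let $0<c\leqslant c_0$, $0\leqslant\tau\leqslant c/m$, $\eta\in(0,1]$, $\eps_n\in[0,1/4]$, and $\q^0\in[0,1-2\theta]^{2m}$. Then $f_{\eps_N}(\q^N)\leqslant P+Bc$ for every $N$ such that
\begin{equation}\label{eq:budget}
\eta\sum_{n<N}\eps_n\left((c\eps_n)^{m-1}+\tau\right)\leqslant b_0 .
\end{equation}
The same holds for any smaller positive value of $c_0$.
\end{proposition}
\begin{proof}
Implied constants depend only on $\theta$, $m$, and the payoffs. We first derive estimates that hold for all $\q\in\mathcal K:=[0,1-\theta]^{2m}$ and all $\eps\in[0,1/4]$. For such $\q$ and $\eps$, we have $1-z_s\geqslant\theta$ for every $s$.

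\emph{Step 1: the learner moves toward defection, except after $(m,C)$.}
After any defection by $Y$, player $X$ chooses action $1$ with probability at least $1-m\tau\geqslant1/2$. From any state, the chain is therefore at $(1,D)$ two rounds later with probability at least $\theta^2/2$. It follows that there is a single closed class, that \eqref{eq:pd} applies, and that $\nu_{1D}\geqslant\theta^2/2$.

Normalize $h_{1D}=0$. Then $h_s$ is the expected sum of $r-f$ before the chain hits $(1,D)$, so $|h_s|\leqslant4L/\theta^2$. In particular, every $\alpha_x$ and $a_s$ is $O(1)$.

After $(i,C)$ with $i<m$, player $X$ repeats $i$ with probability at least $1-2c$. The Poisson equation at that state thus reads $h_{iC}=S-f+h_{iD}+z_{iC}\alpha_i+O(c)$, or
\[
(1-z_{iC})\,\alpha_i=S-f+O(c).
\]
Since $S$ is the smallest payoff, $f-S\geqslant(P-S)\nu_{1D}\geqslant(P-S)\theta^2/2$. For small $c_0$, we conclude that $\alpha_i\leqslant-(P-S)\theta^2/4$ for all $i<m$. For each $s\neq(m,C)$, the distribution $p_s$ puts mass at least $1-2c$ on a single action $i<m$. Decreasing $c_0$ if necessary, we find a constant $b_1\in(0,1]$ with
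\begin{equation}\label{eq:negative}
a_s\leqslant-b_1\qquad\text{for all }s\neq(m,C).
\end{equation}

\emph{Step 2: the outcome $(m,C)$ is rare.}
For $i\geqslant2$, the first identity in \eqref{eq:balance} gives $V_i\leqslant\nu_{iC}+c\,\nu_{i-1,C}+\tau$, and the third gives $\nu_{iD}\geqslant\theta V_i$. Hence
\begin{equation}\label{eq:rung}
\theta V_i\leqslant c\,\nu_{i-1,C}+\tau\qquad(2\leqslant i\leqslant m).
\end{equation}
In particular $V_m=O(c)$. Outcomes with $x<m$ pay at most $P$, so for a constant $B$,
\begin{equation}\label{eq:low}
f(\q)\leqslant P+LV_m\leqslant P+Bc .
\end{equation}

Let $\Psi=\sum_{s\neq(m,C)}\nu_sq_s$. We have $z_s\leqslant\eps+q_s$. Also, $p_{(m,C)}(i)=\tau$ for $i<m$, and $p_s(m)\leqslant2c$ for $s\neq(m,C)$. The second identity in \eqref{eq:balance} now gives
\[
\nu_{iC}\leqslant\eps V_i+\Psi+\tau\quad(i<m),\qquad
\nu_{mC}\leqslant\eps V_m+2c\Psi+(1-\theta)\nu_{mC}.
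\]
Combining the first of these with \eqref{eq:rung} yields $V_{i+1}=O(c\eps V_i+c\Psi+\tau)$ for $i<m$. Starting from $V_1\leqslant1$, we get $V_m=O((c\eps)^{m-1}+c\Psi+\tau)$. The second then gives
\begin{equation}\label{eq:rare}
\nu_{mC}=O\left(\eps\left((c\eps)^{m-1}+\tau\right)+c\Psi\right).
\end{equation}

\emph{Step 3: the trajectory stays in $\mathcal K$.}
We argue by induction on $N$, noting that $\q^0\in\mathcal K$. Suppose that \eqref{eq:budget} holds and that $\q^0,\dots,\q^{N-1}\in\mathcal K$. Write $\nu^n$ and $\Psi_n$ for the values at step $n$. For $s\neq(m,C)$ and $n<N$, \eqref{eq:negative} gives
\[
q^n_s-q^{n+1}_s\geqslant\min\{q_s^n,\ \eta b_1\nu^n_s\}\geqslant b_1\eta\,\nu^n_sq^n_s,
\]
where we used $\eta\leqslant1$. These coordinates therefore do not increase, and telescoping gives $\eta\sum_{n<N}\Psi_n\leqslant2m/b_1$. For the remaining coordinate, \eqref{eq:pd}, \eqref{eq:rare}, and \eqref{eq:budget} give
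\[
q^N_{mC}-q^0_{mC}\leqslant O\Big(\eta\sum_{n<N}\nu^n_{mC}\Big)=O(b_0+c).
\]
This is at most $\theta$ when $b_0$ and $c_0$ are small enough. Thus $\q^N\in\mathcal K$, and \eqref{eq:low} completes the proof.
\end{proof}

We next show that the trapped learner is missing a much better strategy.

\begin{lemma}\label{lem:allc}
Let $0<c\leqslant1$, $K\geqslant2(m+1)$, and $0\leqslant\eps,\tau\leqslant c/K$. Then the intended strategy $\q=(1,\dots,1)$ earns at least $R-2m^2L/K$.
\end{lemma}
\begin{proof}
Put $\zeta=\eps+m\tau\leqslant(m+1)c/K\leqslant1/2$. Whatever $X$'s current action is, with probability at least $1-\zeta$ player $Y$ cooperates in the current round and $X$ responds without error. In that event, the index of $X$'s action increases by $c$ in expectation if it is below $m$, and it is unchanged otherwise. In any other event, it falls by at most $m-1$. The expected change is zero in stationarity, so
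\[
(1-\zeta)\,c\,(1-V_m)\leqslant(m-1)\zeta .
\]
Hence $1-V_m\leqslant2(m^2-1)/K$, and $1-\nu_{mC}\leqslant1-V_m+\eps\leqslant2m^2/K$. The outcome $(m,C)$ pays $R$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:m}(ii)]
Take $c_0,b_0,B$ from Proposition~\ref{prop:trap}. Decrease $c_0$ and choose $K\geqslant2(m+1)$ so that
\begin{equation}\label{eq:choice}
Bc_0+2m^2L/K<R-P-\delta,
\end{equation}
and put $\eps_0=c_0/(2K)$. In each of the three cases, $c\leqslant c_0$ and $\eps,\tau\leqslant c/K$. By Proposition~\ref{prop:trap} and Lemma~\ref{lem:allc}, we have $f_\eps(\q^N)<f_\eps^*-\delta$ whenever $\eta N\eps((c\eps)^{m-1}+\tau)\leqslant b_0$. Therefore,
\[
N_\delta\geqslant\frac{b_0}{\eta\,\eps\left((c\eps)^{m-1}+\tau\right)}.
\]
In case (a), $(c\eps)^{m-1}=K^{m-1}(\eps^2+\tau\eps)^{m-1}\leqslant(2K)^{m-1}(\eps^{2m-2}+\tau)$. In case (b), the denominator is at most $\eta\eps^m$. In case (c), it is at most $2\eta\eps$. Each bound follows with a suitable $b>0$.
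\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fade}]
For (a), the error rate is constant on each block $2^j\leqslant n+1<2^{j+1}$. Fix $\delta\in(0,1]$. By Theorem~\ref{thm:upper}(b), which holds for every initial strategy, only $O(2^{2\beta j})$ steps in block $j$ have payoff below $f^*_{\eps_n}-\delta$. The constant here may depend on the game, $\p$, $\eta$, and $\delta$. Among the first $N$ steps, there are thus $O(N^{2\beta})=o(N)$ such steps. The payoffs are bounded, they never exceed $\pi^*$, and $f^*_{\eps_n}\to\pi^*$. Letting $N\to\infty$ and then $\delta\to0$ proves (a).

For (b), take $m=2$ and $\tau=0$. Choose $c\leqslant c_0$ so small that $c\sum_n\eps_n^2\leqslant b_0$ and $Bc<R-P-\delta$. Then \eqref{eq:budget} holds for all $N$, so the payoff never exceeds $P+Bc$. Applying Lemma~\ref{lem:allc} with $\eps=c/K$ and letting $K\to\infty$ gives $\pi^*\geqslant R$, which proves the first claim.

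If $\eps_n\equiv0$, choose $c_0$ and $K$ as in \eqref{eq:choice}, and take $c=c_0$ and $\tau=c_0/K$. This opponent is fully mixed, and \eqref{eq:budget} again holds for all $N$. Lemma~\ref{lem:allc}, with any $\eps\in(0,c_0/K]$, gives $\pi^*\geqslant R-2m^2L/K>P+Bc_0+\delta$.
\end{proof}

\end{document}
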